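# On the least fixed cost of a location game with a non empty core

Claude

*Autonomous unpublished manuscript*

**Abstract.** The users in a continuous single facility location game share a fixed cost $K$ and an optimal variable cost $L(N)$. We ask how small $K/L(N)$ can be in a game with $n$ users, squared Euclidean distances and a non empty core. For minimax games in the plane the answer is $n^{-6/7}$, up to logarithmic factors. Below a constant times $n^{-6/7}(\log n)^{-8/7}$ the core is empty wherever the users are. At a constant times $n^{-6/7}(\log n)^{4/7}$ there are positions of the users for which equal division is a core allocation. The least ratio has order $1$ for minimax games on the line, $1/n$ for minimax games in dimension at least three, and $1/\log n$ for Weber games in any fixed dimension.

**Key words:** Cooperative Games, Core, Location, Discrepancy

## 1 Introduction

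Users who build a common facility save on installation costs, but they accept a site which is worse than the one a smaller group would choose. Whether their agreement can be stable depends on how these two effects compare. Puerto, García-Jurado and Fernández (2001) modelled this by continuous single facility location games, and proved that the core is non empty when the fixed cost $K$ is large relative to the optimal variable cost $L(N)$. For instance, $K\ge (n-1)L(N)$ is enough with $n$ users. They paid special attention to Weber and minimax games with squared Euclidean distances.

Several related models have been studied. Mallozzi (2011) lets the fixed cost depend on the region, and Puerto et al (2011) consider games based on the radius of a coalition. Closest to our question is the stability threshold of Haimanko et al (2007), the least fixed cost which prevents secession in a population on a line. Drèze et al (2008) show that a uniform population on the whole plane, with linear transportation costs, needs a small subsidy to be stable. None of these works determines how low the threshold can be with $n$ users. As far as we know, the only general lower bound available is the elementary $K\ge L(N)/(n-1)$.

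In this paper we find the level below which no sufficient condition for a non empty core can ever apply. Let $\kappa_M(n,m)$ and $\kappa_W(n,m)$ be the infima of $K/L(N)$ over the minimax and the Weber games, respectively, with $n$ users in $\mathbb R^m$, squared Euclidean distances and a non empty core. Our main result is that, for an absolute constant $C$ and all $n\ge2$,
$$C^{-1}n^{-6/7}(\log n)^{-8/7}\le \kappa_M(n,2)\le C\,n^{-6/7}(\log n)^{4/7}.$$

The problem is related to the discrepancy of $n$ points with respect to discs, whose normalized order is $n^{-3/4}$ up to a logarithmic factor (Beck (1987), Montgomery (1994)). Those lower bounds do not apply here, since the core only limits what a disc pays from above. In fact the exponent is different, because users on the boundary of the region can subsidize those inside.

Section 2 introduces the games. We prove the upper bound in section 3 and the lower bound in section 4. Section 5 treats the other dimensions and Weber games.

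## 2 Minimax and Weber location games

Let $N=\{a_1,\dots,a_n\}$ be a set of $n\ge2$ different points of $\mathbb R^m$, and let $K\ge0$. Both games have $c(\varnothing)=0$ and $c(S)=K+L(S)$ for $S\neq\varnothing$, where
$$L(S)=\min_x\max_{a\in S}|x-a|^2\ \ \text{(minimax)},\qquad L(S)=\min_x\sum_{a\in S}|x-a|^2\ \ \text{(Weber)}.$$
Here $|\cdot|$ is the Euclidean norm. In the planar minimax game, towns share a TV station whose variable cost is the squared radius of coverage. The core consists of the $y\in\mathbb R^n$ with $y(N)=c(N)$ and $y(S)\le c(S)$ for all $S\subset N$.

We regard $y$ as the measure with mass $y_i$ at $a_i$. We write $B(x,r)$ for a closed ball, $U=B(0,1)$, and $|G|$ for the area of a planar set $G$. The notation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$. By translating and scaling a minimax game, we may assume that $L(N)=1$ and $N\subset U$.

**Proposition 2.1.** *Consider a minimax game with $N\subset U$.*

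a) *If $L(N)=1$ and $y$ belongs to the core, then $y\ge0$, $K\ge1/(n-1)$ and*
$$y(B(x,r))\le K+r^2\quad\text{for all }x\text{ and }r.\tag{1}$$

b) *If $y\ge0$, $y(N)=1+K$ and (1) holds for all $r<1$, then $L(N)=1$ and $y$ belongs to the core.*

*Proof.* a) We have $y_i\ge c(N)-c(N\setminus\{a_i\})\ge0$. Also $1+K\le nK$, since $y_i\le K$. The users in $B(x,r)$ have variable cost at most $r^2$, which gives (1).

b) Inequality (1) is automatic for $r\ge1$. Applying it to the smallest ball containing $S$ gives $y(S)\le c(S)$. For $S=N$ this shows that $L(N)\geq1$, and $L(N)\le1$ because $N\subset U$. □

## 3 A stable game with a small fixed cost

We begin with a continuous population. The users of a thin outer ring are moved onto the unit circle, where they pay more than their share of the area. This allows a discount $\eta$ everywhere inside.

**Lemma 3.1.** *Let $0<\varepsilon\le1/400$, $0\le\eta<1$ and $0\le M\le\frac52(1-\eta)\varepsilon$. Let $\mu$ have density $(1-\eta)/\pi$ on $V=B(0,1-\varepsilon)$, together with a mass $M$ spread uniformly on the unit circle. Then every disc $B$ of radius $r<1$ satisfies*
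$$\mu(B)\le(1-\eta)r^2+250\varepsilon^2.$$

*Proof.* Let $2\alpha(t)$ be the angular measure of $B\cap\{|x|=t\}$, and put $\alpha=\alpha(1)$. Then
$$\mu(B)=(1-\eta)\Big(r^2-\frac{|B\setminus V|}{\pi}\Big)+\frac{M\alpha}{\pi},$$
so we may assume $\alpha>0$. Since $r<1$, we have $\alpha<\pi/2$ and $\sin\alpha\le r$, whence $\alpha\le\pi r/2$. If $r\le200\varepsilon$, then $M\alpha/\pi\le250\varepsilon^2$ and we are done.

For $r>200\varepsilon$ it is enough to prove that $|B\setminus V|\ge\frac52\varepsilon\alpha$. Let $z>0$ be the distance from the centre of $B$ to the origin. If $z\ge1$, half of $B$ lies outside $V$, and $|B\setminus V|\ge\pi r^2/2\ge200\varepsilon\alpha$.

Suppose that $z<1$. Put $t_0=z-r<1-200\varepsilon$ and $s=z+r-1>0$. A point of modulus $t$, at angle $\varphi$ from the direction of the centre, belongs to $B$ if and only if
$$4tz\sin^2(\varphi/2)\le(t-t_0)(1+s-t).$$
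Equality holds for $t=1$, $\varphi=\alpha$. For $|t-1|\le\varepsilon$ we have $(t-t_0)/(t(1-t_0))\ge0.99^2$. Moreover $\sin(\alpha/2)\ge0.9\,\alpha/2$. Therefore
$$\alpha(t)\ge0.89\,\alpha\min\Big\{2,\sqrt{(1+s-t)_+/s}\Big\}\qquad(|t-1|\le\varepsilon).$$
Now $\min\{2,\sqrt{1+u}\}+\sqrt{(1-u)_+}\ge\sqrt2$ for every $u\ge0$. Pairing $t$ with $2-t$ gives
$$|B\setminus V|\ge\int_{1-\varepsilon}^{1+\varepsilon}2t\,\alpha(t)\,dt\ge2(1-\varepsilon)\cdot0.89\sqrt2\,\varepsilon\alpha\ge\tfrac52\varepsilon\alpha.\qquad\square$$

The discount pays for the error made in replacing $\mu$ by $n$ points. We choose the points by the usual method of one random point per cell (see Beck and Chen (1987)).

**Theorem 3.1.** *For every $n\ge2$ there is a planar minimax game with $n$ users and*
$$K\lesssim n^{-6/7}(\log n)^{4/7}L(N)$$
*whose core contains the egalitarian allocation $(c(N)/n,\dots,c(N)/n)$.*

*Proof.* The egalitarian allocation is in the core whenever $K\ge(n-1)L(N)$, so we may assume that $n$ is large. With a constant $C_0$ to be chosen, set
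$$K=C_0n^{-6/7}(\log n)^{4/7},\quad \varepsilon=\sqrt{K/500},\quad w=\frac{1+K}n,\quad k=\lceil 9\varepsilon n/4\rceil,\quad M=kw.$$
Define $\eta$ by $(1-\eta)(1-\varepsilon)^2=1+K-M$. Then $M=(9/4+o(1))\varepsilon$ and $\eta=(1/4+o(1))\varepsilon$. Hence Lemma 3.1 applies, and $\mu$ has total mass $1+K$.

Place $k$ equally spaced users on the unit circle. By means of concentric circles and radial segments, divide $V$ into $n-k$ cells of equal area and diameter $O(n^{-1/2})$. Each cell has $\mu$-measure $w$. Place one user uniformly at random in each cell, independently. Let $y$ charge $w$ to every user.

The boundary of a disc of radius $r\le2$ cuts $O(1+r\sqrt n)$ cells. By Hoeffding's inequality, with probability at least $1-n^{-4}$, the number of interior users in this disc exceeds its expectation by $O(\sqrt{(1+r\sqrt n)\log n})$ at most. Fix an outcome for which this holds for the $O(n^3)$ discs with centre in $n^{-1}\mathbb Z^2\cap B(0,3)$ and radius in $n^{-1}\mathbb Z\cap(0,2]$.

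Any disc $B$ of radius $r<1$ which meets $U$ lies in one of these discs, of radius at most $r+2/n$. On the unit circle, $y$ and $\mu$ differ by at most $w$ on every arc. Thus, with $C_1$ independent of $C_0$,
$$y(B)\le r^2+\frac K2-\eta r^2+C_1\big(n^{-1}+n^{-3/4}r^{1/2}\big)\sqrt{\log n}.$$
For large $n$ we have $C_1n^{-1}\sqrt{\log n}\le K/4$. Furthermore,
$$\frac K4+\eta r^2\ge(K/4)^{3/4}(\eta r^2)^{1/4}\gtrsim K^{7/8}r^{1/2}=C_0^{7/8}n^{-3/4}r^{1/2}\sqrt{\log n}.$$
So (1) holds for $r<1$ if $C_0$ is large enough, and Proposition 2.1 b) completes the proof. □

## 4 A necessary condition for a non empty core

We now show that no positions and no payments improve on the exponent $6/7$. The first lemma says that a subsidy of order $\sqrt K$ per unit length, as used above, is the most that a boundary can provide.

**Lemma 4.1.** *Let $K>0$ and let $y\ge0$ be a finite measure on the plane satisfying (1). Every compact convex set $G$, of perimeter $P$, satisfies*
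$$y(G)-|G|/\pi\lesssim P\sqrt K+K.$$

*Proof.* Put $r_k=2^k\sqrt K$, and let $p_k$ be the uniform probability density on $B(0,r_k)$. Define
$$G_0=G+B(0,3r_0),\qquad G_k=\{x:B(x,5r_{k-1})\subset G_{k-1}\},\qquad f_k=1_{G_k}*p_k*p_{k+1}.$$
Then $f_0=1$ on $G$, and $f_k=0$ for large $k$. Also $f_{k-1}-f_k=p_k*\gamma_k$, where
$$\gamma_k=1_{G_{k-1}}*p_{k-1}-1_{G_k}*p_{k+1}.$$
Since $r_{k-1}+r_{k+1}=5r_{k-1}$, the first term equals $1$ wherever the second is positive. So $\gamma_k\ge0$.

The sets $G_k$ are convex and nested. Hence $\int\gamma_k=|G_{k-1}|-|G_k|\le5r_{k-1}P_0$, where $P_0=P+6\pi r_0$ is the perimeter of $G_0$. By (1),
$$y(G)\le\sum_{k\ge1}\int\gamma_k(x)\frac{y(B(x,r_k))}{\pi r_k^2}\,dx\le\frac{|G_0|}{\pi}+\frac{5P_0\sqrt K}{2\pi}.$$
Finally, $|G_0|=|G|+3r_0P+9\pi r_0^2$. □

Next we must show that a measure far from uniform overcharges some discs. We test the slack in the disc inequalities against a solution $h$ of the wave equation, with the radius as time. As the slack is non negative, the Cauchy–Schwarz inequality lets us replace $h$ by $|h|^2$. We shall see that $|h|^2$ acts as a sum of logarithmically many test functions of the original kind, so the estimate closes on itself.

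The norm which makes this work is the supremum of the local energies in the wave envelope estimate of Guth et al (2020). The angular decomposition is that of Seeger et al (1991), and the self-improvement is in the spirit of John and Nirenberg (1961). We use no theorem from these papers.

Write $p(D)$ for the Fourier multiplier with symbol $p$, and $\xi^\circ=\xi/|\xi|$. Below, $\lambda$ and $\lambda'$ are powers of $2$, at least as large as a big absolute constant $\lambda_0$. Fix a smooth radial dyadic partition of unity $1=\beta_0+\sum_\lambda\beta_\lambda$, where $\beta_0$ has compact support and $\beta_\lambda(\xi)=\beta(\xi/\lambda)$ is supported in $\lambda/2\le|\xi|\le2\lambda$. Let $\mathcal G_\lambda$ be the space of Schwartz functions with spectrum in this annulus. Symbols acting on $\mathcal G_\lambda$ are tacitly cut off smoothly to $\lambda/4\le|\xi|\le4\lambda$. Such a symbol *has order zero* if its derivatives of each order $i$ are $O(\lambda^{-i})$.

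Fix a smooth radial $\theta$ with $1_{B(0,1)}\le\theta\le1_{B(0,2)}$. For a unit vector $e$ and $0<s\le2$, put
$$|x|_{s,e}^2=\frac{(x\cdot e)^2}{s^4}+\frac{(x\cdot e^\perp)^2}{s^2},\qquad w_{s,e}(x)=\frac{s^{-3}}{(1+|x|_{s,e}^2)^2},\qquad\theta_{s,e}(\xi)=\theta\Big(\frac{\xi^\circ-e}s\Big).$$
A subscript $s>2$ is read as $2$. Note that $\int w_{s,e}=\pi$ and $\theta_{2,e}\equiv1$. For $g\in\mathcal G_\lambda$ define
$$F_{s,e}g=w_{s,e}*|\theta_{s,e}(D)g|^2,\qquad\|g\|_*^2=\sup\{F_{s,e}g(x):s\ge\lambda^{-1/2},\ |e|=1,\ x\in\mathbb R^2\}.$$
By *$(s,e)$-derivatives* we mean the operators $(s^{-2}\partial_e)^i(s^{-1}\partial_{e^\perp})^j$.

**Lemma 4.2.** *Let $0<s'\le s\le2$.*

a) *If $|e'-e|\le3s$, then $w_{s',e'}\lesssim(s/s')^3w_{s,e}$ and $w_{s,e}*w_{s',e'}\lesssim w_{s,e}$.*

b) *If a matrix valued symbol $p$ and its $(s,e)$-derivatives up to order two have operator norm at most $R$, then $w_{s,e}*|p(D)f|^2\lesssim R^2\,w_{s,e}*|f|^2$ for all vector valued Schwartz functions $f$.*

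c) *Let $s'\ge\lambda^{-1/2}$. On the set where $\lambda/4\le|\xi|\le4\lambda$ and $|\xi^\circ-e|\le5s$, the $(s,e)$-derivatives of each positive order of the following functions are bounded: symbols of order zero, $\theta_{s',e'}$ for any $e'$, and $|\xi|-\xi\cdot e$.*

*Proof.* a) Writing $x$ in the basis $e',e'^\perp$ gives $|x|_{s,e}\lesssim(s'/s)|x|_{s',e'}$, and the first claim follows. The second is clear at points with $|x|_{s,e}\le1$. At other points, split the integral $\int w_{s,e}(x-z)w_{s',e'}(z)\,dz$. Where $|z|_{s,e}\le|x|_{s,e}/2$, the first factor is $O(w_{s,e}(x))$. Elsewhere the second factor is $O(s'^{-3}(s'/s)^4|x|_{s,e}^{-4})=O(w_{s,e}(x))$.

b) A linear change of variables reduces us to $s=1$. By Leibniz's rule, multiplication by the adjoint $p^*$ has norm $O(R)$ on the Sobolev space $H^2$. So $p^*(D)$ has norm $O(R)$ on $L^2((1+|x|^2)^2dx)$. The claim follows by duality and translation invariance.

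c) The claim is immediate for symbols of order zero, as $s^{-2}\le\lambda$, and for all three functions if $s>1/5$. Otherwise write $\xi=s^{-2}\zeta_1e+s^{-1}\zeta_2e^\perp$, so that $(s,e)$-derivatives become derivatives in $\zeta$. Here $\zeta_1$ is comparable to $\ell=\lambda s^2\ge1$, and $|\zeta_2|\lesssim\ell$. The angle of $\xi$ with $e$ is $\arctan(s\zeta_2/\zeta_1)$, whose derivatives of order $i$ are $O(s\ell^{-i})$. Since $s/s'\le\ell$, the claim for $\theta_{s',e'}$ follows. Finally,
$$|\xi|-\xi\cdot e=\frac{\zeta_2^2}{\zeta_1+\sqrt{\zeta_1^2+s^2\zeta_2^2}}$$
has derivatives of order $i$ of size $O(\ell^{1-i})$. □

Let $g\in\mathcal G_\lambda$, let $p$ have order zero, and let $s\ge\lambda^{-1/2}$. Parts b) and c) give
$$\|\beta_\lambda(D)f\|_*\lesssim\|f\|_\infty,\qquad\|p(D)g\|_*\lesssim\|g\|_*,\tag{2}$$
$$\big(w_{s,e}*|e^{it|D|}\theta_{s,e}(D)g|^2\big)(x-te)\lesssim(1+|t|)^4F_{s,e}g(x).\tag{3}$$
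For (3), apply b) to $\theta_{s,e}(D)g$ with the symbol $e^{it(|\xi|-\xi\cdot e)}\theta_{2s,e}(\xi)$.

Let $b_t(\xi)=2\pi tJ_1(t|\xi|)/|\xi|$ be the Fourier transform of $1_{B(0,t)}$. We use the standard asymptotics of $J_1$ (Stein (1993), Chapter VIII). For $1\le t\le2$ and $|\xi|\ge1$,
$$b_t(\xi)=\psi_t(\xi)e^{-it|\xi|}+\overline{\psi_t(\xi)}e^{it|\xi|},\tag{4}$$
where $\psi_t$ is radial and the derivatives of $\partial_t^j\psi_t$ of order $i$ in $\xi$ are $O(|\xi|^{-3/2-i})$. Moreover, $\psi_t(\xi)=C_*t^{1/2}|\xi|^{-3/2}+O(|\xi|^{-5/2})$ with $C_*\ne0$. Fix a smooth $\chi\ge0$, supported in $[1,2]$, with $\int\chi=1$.

**Lemma 4.3.** *Let $g\in\mathcal G_\lambda$ with $\|g\|_*\le1$, and put $h_t=e^{it|D|}g$. For every $\lambda'$, the function*
$$g'=\lambda'^{3/2}\int\chi(t)\,(\beta_{\lambda'}b_t)(D)\big(|h_t|^2\big)\,dt\ \in\mathcal G_{\lambda'}$$
*satisfies $\|g'\|_*\lesssim1$.*

*Proof.* We may assume $\lambda'\le8\lambda$, since otherwise $g'=0$. By (4), $g'=f+\bar f$, where $f$ is defined like $g'$ with $\psi_te^{-it|\xi|}$ in place of $b_t$. Conjugation preserves $\|\cdot\|_*$, so it suffices to bound $\|f\|_*$.

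Put $s'=\lambda'^{-1/2}$. Choose equally spaced unit vectors $e_k$ with spacing comparable to $s'$. Choose a partition of unity $\sum_kq_k=1$ by functions of $\zeta^\circ$, smooth at scale $s'$, with $q_k$ supported in $|\zeta^\circ-e_k|\le s'$. The $q_k$ obey the same derivative bounds as $\theta_{s',e_k}$. Let $f_k=q_k(D)f$ and $s_j=2^{j+2}s'$, and note that $s_0\ge\lambda^{-1/2}$. We claim that, pointwise,
$$|f_k|\lesssim\sum_{j\ge0}4^{-j}F_{s_j,e_k}g.\tag{5}$$

Fix $k$ and put $A(t,\zeta)=\lambda'^{3/2}\chi(t)\beta_{\lambda'}(\zeta)q_k(\zeta)\psi_t(\zeta)$. With $\zeta=\xi'-\xi$ and $\sigma=|\xi|+|\zeta|-|\xi'|$,
$$f_k(x)=(2\pi)^{-4}\iint\hat g(\xi')\overline{\hat g(\xi)}\,e^{ix\cdot\zeta}\int A(t,\zeta)e^{-it\sigma}\,dt\,d\xi\,d\xi'.\tag{6}$$
On the support of the integrand,
$$\sigma=\frac{|\xi||\zeta|\,|\xi^\circ-\zeta^\circ|^2}{|\xi|+|\zeta|+|\xi'|}\ge\frac{\lambda'}{64}|\xi^\circ-\zeta^\circ|^2,\qquad|\xi'^\circ-\zeta^\circ|\le|\xi^\circ-\zeta^\circ|.$$
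The last inequality holds because $\xi'=\xi+\zeta$.

Write $\theta^j=\theta_{s_j,e_k}$ for $j\ge0$, $\theta^{-1}=0$, and $h_t^j=\theta^j(D)h_t$. Insert in (6) the finite sum $1=\sum_{j\ge0}(\theta^j-\theta^{j-1})(\xi)$. In the $j$-th term we have $|\xi'^\circ-e_k|\le2s_j+2s'\le s_{j+2}$, so we may also insert the factor $\theta^{j+2}(\xi')$. If $j\ge1$, we have in addition $|\xi^\circ-\zeta^\circ|\ge s_{j-1}-s'\ge2^js'$, and so $\sigma\ge4^j/64$.

Take a Schwartz function $\tau$ on $\mathbb R$ whose Fourier transform is $1$ near $0$ and is supported in $(-1/64,1/64)$. Put $A_0=A$. For $j\ge1$, let $A_j$ be $A$ minus its convolution in $t$ with $4^j\tau(4^jt)$. Replacing $A$ by $A_j$ does not change the $j$-th term.

Since $A$ is smooth and compactly supported in $t$, the function $A_j$ and its $(s',e_k)$-derivatives are $O(2^{-Rj}(1+|t|)^{-R})$ for every fixed $R$. Its support in $\zeta$ has area $O(s'^{-3})$. By Lemma 4.2 c) and integration by parts, the convolution kernel with symbol $A_j(t,\zeta)e^{-it|\zeta|}$ is, at the point $z$,
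$$O\big(2^{-Rj}(1+|t|)^{-R}\,w_{s',e_k}(z-te_k)\big)$$
for every fixed $R$.

The $j$-th term is the integral over $t$ of the convolution of this kernel with $h_t^{j+2}\,\overline{(h_t^j-h_t^{j-1})}$. By Lemma 4.2 a) and (3),
$$\big(w_{s',e_k}*|h_t^i|^2\big)(x-te_k)\lesssim8^i(1+|t|)^4F_{s_i,e_k}g(x).$$
Taking $R$ large proves (5).

Since $F_{s_j,e_k}g\le1$, (5) shows that $|f_k|\lesssim1$. Consequently (5) also holds with $|f_k|^2$ on the left.

Now fix $e$ and $s'\le s\le2$, and let $I=\{k:|e_k-e|\le3s\}$. Then
$$\theta_{s,e}(D)f=\sum_{k\in I}(\theta_{s,e}\theta_{s',e_k})(D)f_k.$$
The supports of these symbols have bounded overlap. Lemma 4.2 b) and c), applied to the row which they form, give
$$F_{s,e}f\lesssim\sum_{k\in I}w_{s,e}*|f_k|^2\lesssim\sum_{j\ge0}4^{-j}\sum_{k\in I}w_{s,e}*F_{s_j,e_k}g.$$
It remains to show that the inner sum is $O(2^j)$. If $s_j>s$, it has $O(2^j)$ terms, each at most $\pi$. If $s_j\le s$, the symbols $\theta_{s_j,e_k}$, $k\in I$, have overlap $O(2^j)$, and $\theta_{5s,e}=1$ on their supports. Use Lemma 4.2 a), and then b) and c) for the column which they form. This bounds the inner sum by a constant times
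$$\sum_{k\in I}w_{s,e}*|\theta_{s_j,e_k}(D)g|^2\lesssim2^j\,w_{s,e}*|\theta_{5s,e}(D)g|^2\lesssim2^jF_{5s,e}g\le2^j.\qquad\square$$

For a finite signed measure $\nu$ on the plane, define
$$\Omega(\nu)=\sum_Q\sup\{\nu(B(x,t))_+:x\in Q,\ 0<t\le2\},$$
where $Q$ runs over the half-open squares of the unit grid. Only positive values of $\nu$ enter this quantity. Fix a Schwartz function $\phi\ge0$ with integral $1$ and spectrum in $U$, and put $\phi_\Lambda(x)=\Lambda^2\phi(\Lambda x)$.

**Lemma 4.4.** *If $\nu(\mathbb R^2)\ge0$ and $\Lambda\ge2$, then $\|\nu*\phi_\Lambda\|_1\lesssim\Omega(\nu)\Lambda^{3/2}\log\Lambda$.*

*Proof.* Put $\mu=\nu*\phi_\Lambda$ and $\Omega=\Omega(\mu)$. A translate of a grid square meets at most four grid squares, so $\Omega\le4\Omega(\nu)$. We may assume that this is finite.

Let $u_t=b_t(D)\mu$, so that $u_t(x)=\mu(B(x,t))$. Let $\omega$ be the function which equals, on each $Q$, the corresponding term of $\Omega$. For $0<t\le2$ we have $v_t:=\omega-u_t\ge0$ and $\int u_t\ge0$. Hence
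$$\textstyle\int v_t\le\Omega,\qquad\|u_t\|_1\le2\Omega.$$
Define
$$X=\sup\Big\{\lambda^{-3/2}\Big|\int\mu g\Big|:\ \lambda\ge\lambda_0,\ g\in\mathcal G_\lambda,\ \|g\|_*\le1\Big\}.$$
Only $\lambda\le2\Lambda$ contribute. Also $\mu\in L^1$, and for each $\lambda$ the norm $\|g\|_*$ controls $\|g\|_\infty$. So $X$ is finite.

Take $g_0\in\mathcal G_\lambda$ with $\|g_0\|_*\le1$, and let $p(\xi)=\int\chi(t)b_t(\xi)e^{it|\xi|}dt$. By (4), $p$ equals $\int\chi\psi_t\,dt$ plus a function which decays rapidly with all its derivatives. Thus $\lambda^{-3/2}/p$ has order zero, if $\lambda_0$ is large. Put $g=(\lambda^{-3/2}/p)(D)g_0$ and $h_t=e^{it|D|}g$. Then $\|g\|_*\lesssim1$ by (2), and
$$\lambda^{-3/2}\int\mu g_0=\iint\chi\,u_th_t\,dx\,dt.$$

By (3) with $s=2$, for $1\le t\le2$ the integral of $|h_t|^2$ over every unit square is $O(1)$. Writing $u_t=\omega-v_t$ and using the Cauchy–Schwarz inequality, we obtain
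$$\Big|\iint\chi u_th_t\Big|\lesssim\Omega+\Omega^{1/2}\Big(\iint\chi v_t|h_t|^2\Big)^{1/2},\qquad\iint\chi v_t|h_t|^2\lesssim\Omega+\Big|\iint\chi u_t|h_t|^2\Big|.$$
In the last integral, decompose $|h_t|^2$ with $1=\beta_0+\sum\beta_{\lambda'}$. The function $\beta_0(D)|h_t|^2$ is bounded, so it contributes $O(\Omega)$. Each $\lambda'$ contributes $\lambda'^{-3/2}\int\mu g'$, with $g'$ as in Lemma 4.3. This is $O(X)$, and it vanishes for $\lambda'>2\Lambda$. Taking the supremum over $\lambda$ and $g_0$,
$$X\lesssim\Omega+(\Omega X\log\Lambda)^{1/2},\qquad\text{and so}\qquad X\lesssim\Omega\log\Lambda.$$

By (2) and duality, $\|\beta_\lambda(D)\mu\|_1\lesssim\lambda^{3/2}X$. For a fixed small $t_0>0$, $b_{t_0}$ has no zero on the support of $\beta_0$. Hence $\beta_0(D)\mu=(\beta_0/b_{t_0})(D)u_{t_0}$ has $L^1$ norm $O(\Omega)$. Summing over $\lambda\le2\Lambda$ finishes the proof. □

We can now prove the necessary condition.

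**Theorem 4.1.** *If a planar minimax game with $n\geq2$ users has a non empty core, then*
$$K\gtrsim n^{-6/7}(\log n)^{-8/7}L(N).$$

*Proof.* Normalize so that $L(N)=1$ and $N\subset U$. We may assume $K\le1$. Let $y$ be a core allocation, and put $\nu=y-\pi^{-1}1_U\,dx$ and $\rho=K^{1/4}$. Then $\nu(\mathbb R^2)=K>0$.

Consider discs $B$ of radius at most $2\rho$. If $B\subset U$, then $\nu(B)\le K$ by (1). If $B$ misses $U$, then $\nu(B)=0$. In the remaining case, Lemma 4.1 applied to $B\cap U$ gives $\nu(B)\lesssim\rho\sqrt K+K$.

In the grid of mesh $\rho$, the centres of discs of the first kind lie in $O(\rho^{-2})$ squares, and those of the last kind in $O(\rho^{-1})$ squares. Therefore the rescaled measure $\tilde\nu(E)=\nu(\rho E)$ satisfies
$$\Omega(\tilde\nu)\lesssim K\rho^{-2}+\sqrt K+K\rho^{-1}\lesssim\sqrt K.$$

Let $E$ be the union of the discs of radius $1/(2\sqrt n)$ centred at the users, so that $|E|\le\pi/4$. Choose a constant $C_2\ge2$ such that $\phi$ has mass at least $3/4$ in $B(0,C_2/2)$. Then
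$$\|\nu*\phi_{C_2\sqrt n}\|_1\ge\int_E\nu*\phi_{C_2\sqrt n}\ge\tfrac34-\tfrac14=\tfrac12.$$
The left side equals $\|\tilde\nu*\phi_\Lambda\|_1$ for $\Lambda=C_2\rho\sqrt n$. We have $\Lambda\ge2$ because $K\ge1/(n-1)$. Lemma 4.4 now gives
$$1\lesssim\sqrt K\,\big(K^{1/4}n^{1/2}\big)^{3/2}\log n=K^{7/8}n^{3/4}\log n.\qquad\square$$

Theorems 3.1 and 4.1 together give the bounds on $\kappa_M(n,2)$ stated in the introduction. The lower bound allows arbitrary payments, whereas the construction uses equal ones. So restricting to equal division raises the least stable ratio $K/L(N)$ by a factor $O((\log n)^{12/7})$ at most. We have not determined the correct power of the logarithm.

## 5 Other dimensions and Weber games

The plane is special for minimax games because there the cost of a ball is proportional to its volume. The remaining cases are elementary.

**Proposition 5.1.** *For every $n\ge2$ we have $1/2\le\kappa_M(n,1)\le1$. For $m\ge3$ we have $1/(n-1)\le\kappa_M(n,m)\lesssim1/n$.*

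*Proof.* On the line, let the extreme users be $-1$ and $1$. If the core is non empty, splitting the users at $0$ gives $1+K\le2(K+1/4)$, so $K\geq1/2$. If $K=1$, charging $1$ to each extreme user and nothing to the others is a core allocation.

For $m\ge3$, the lower bound is Proposition 2.1 a). For the upper bound we may assume that $n$ is large. The unit sphere of $\mathbb R^3\subset\mathbb R^m$ can be divided into $n$ cells of equal area and diameter $O(n^{-1/2})$ (Rakhmanov et al (1994)). Place one user inside each cell.

A ball of radius $r<1$ meets the sphere in a cap of normalized area at most $(1-\sqrt{1-r^2})/2\le r^2/2$. So the fraction of users in the ball is at most
$$r^2/2+O(rn^{-1/2}+n^{-1})\le3r^2/4+C_3/n$$
for a constant $C_3$. With $K=2C_3/n\le1/3$, equal shares of $1+K$ satisfy (1) for $r<1$, and Proposition 2.1 b) applies. □

For Weber games the answer on the line is exact. Put
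$$Z(t)=\sqrt{t(n-t)/n},\qquad z_t=Z(t)-Z(t-1),\qquad T_n=\sum_{t=1}^nz_t^2.$$

**Proposition 5.2.** *For all $n\ge2$ and $m\ge1$,*
$$\frac1{mT_n}\le\kappa_W(n,m)\le\frac1{T_n},\qquad\text{and}\qquad T_n=\tfrac12\log n+O(1).$$

*Proof.* Place the centroid of $N$ at the origin. For a coalition $S$ of size $t$, with $0<t<n$, write $a(S)=\sum_{a\in S}a$. Then $L(S)=\sum_{a\in S}|a|^2-|a(S)|^2/t$, and hence
$$L(N)-L(S)-L(N\setminus S)=|a(S)|^2/Z(t)^2.$$
If the core is non empty, then $c(N)\le c(S)+c(N\setminus S)$, which means that $|a(S)|\le\sqrt K\,Z(t)$.

The $z_t$ are strictly decreasing and sum to zero. So, in each of the $m$ coordinates, the vector of the users' positions is majorized by $\sqrt K(z_1,\dots,z_n)$. Convexity of the square gives $L(N)\le mKT_n$.

Conversely, place the users at $z_1,\dots,z_n$ on a line and take $K=1$. Then $L(N)=T_n$ and $|a(S)|\le Z(t)$. Charge $1/n+|a_i|^2$ to user $i$, as in the proportionally egalitarian rule of Puerto et al (2001). A coalition $S$ pays at most $c(S)$, because $|a(S)|^2/t\le1-t/n$.

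Finally, $z_t$ lies between $Z'(t)$ and $Z'(t-1)$, and
$$Z'(t)^2=\frac1{4t}+\frac1{4(n-t)}-\frac1n.$$
Together with $z_1^2=z_n^2\le1$, this gives the estimate for $T_n$. □
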